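# A Complexity Dichotomy for Optimal Removal of Disjoint Convex Clutter by a Point Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which rooms make convex clutter hard to clear optimally. A point robot must carry $n$ pairwise disjoint convex polygons out of a polygonal room with minimum total travel, one per trip, lifting each at a prescribed part of its boundary. If the room is a simple polygon with one exit, a sequence computable in polynomial time removes every object as cheaply as if it were alone. In *every* other fixed room, with the starting exit given in the input, the problem is NP-hard and has no $2^{o(n)}$-time algorithm under the Exponential Time Hypothesis. This holds even for thin rectangles with one grasp point each. With one exit and any number of static obstacles, removing the nearest object first is within a factor of three of optimal.

## 1 Introduction

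We study the clutter removal problem (CRP) of Tang and Yu [1], in which a mobile robot carries objects out of a room one at a time and must choose the order that minimizes its travel. Tang and Yu prove that the problem is NP-hard, and they solve it by a dynamic program with $O(n2^n)$ steps for a fixed number of exits. Their algorithms are meant for cuboid-like objects, but their hardness proofs use interlocking non-convex pieces with several handles. This leaves a basic question: *when the objects are convex, is the problem still hard, and what makes it so?*

We answer the question for a point robot and pairwise disjoint objects, assuming that a lifted object collides with nothing. Overlapping objects and gaps too narrow for the robot are outside our scope. In this setting, the difficulty comes from the room. With one exit and no free-standing obstacle, the objects need never get in each other's way. A single pillar or a second door, of any shape and in any position, makes the problem NP-hard.

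Experiments do not suggest this threshold. Static obstacles had little effect on the results of [1]. The multi-robot sequel [2] reports that obstacles and additional exits add little to the task planning problem, and it concentrates on the single-exit room without them. For one point robot and disjoint convex objects, that room turns out to be the only tractable one in the worst case, unless P = NP.

The closest precursor of our exact algorithm is the theory of *depth orders*. Guibas and Yao [3] show that disjoint convex sets in the plane can be translated away one at a time in any given direction; see also [4]. We extend their ordering from parallel rays to shortest paths in a simple polygon, and we show that it minimizes travel for every choice of grasp points.

*Minimum constraint removal* asks which obstacles to delete in order to open one path. It is NP-hard for convex obstacles [5] and in general has no subexponential algorithm under the Exponential Time Hypothesis (ETH) [6]. Shortening one path under a removal budget is NP-hard even among disjoint segments [7]. In CRP, by contrast, every object is removed, and its cost is determined by the geometry. Ordering questions also arise in *multi-robot motion planning*, where choosing the best order of motions is NP-hard [8] and constant-factor approximations exist under clearance assumptions [9].

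This paper makes three contributions in the model described above.

1. In every fixed room with a static obstacle or at least two exits, optimal removal of rectangles with one grasp point each is NP-hard, and ETH excludes $2^{o(n)}$ time (Theorem 1). The linear exponent of the dynamic program in [1] is therefore necessary under ETH. The reductions in [1] cannot show this, because they start from planar 3-SAT, which has subexponential algorithms.
2. In all remaining rooms, one sequence is optimal for all grasp sets at once, and it can be computed in polynomial time (Theorem 2).
3. In every room with one exit, sorting the objects by distance gives a 3-approximation (Theorem 3).

Section 2 defines the problem. Section 3 identifies the structural difference between the two kinds of rooms. Section 4 proves hardness, Section 5 gives the algorithms, and Section 6 concludes.

## 2 The Convex Clutter Removal Problem

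A *room* consists of a workspace $\mathcal W$ and a finite nonempty set $E\subset\partial\mathcal W$ of *exits*. The workspace is a closed simple polygon with finitely many polygonal holes, called *static obstacles*. The holes touch neither each other nor the outer wall. A room is *simple* if it has one exit and no static obstacle. It need not be convex.

An instance specifies a starting exit and pairwise disjoint closed convex polygons $o_1,\dots,o_n$ in the interior of $\mathcal W$, with $N$ vertices in total. Each object has a nonempty *grasp set* $G_i\subseteq\partial o_i$, which is a finite union of points and closed segments. All coordinates are rational.

The robot is a point in $\mathcal W$. A *trip* for $o_i$ has two legs:

- The *inbound leg* runs from the robot's current exit to a point of $G_i$. It avoids the interiors of all objects still present, including $o_i$.
- The robot lifts $o_i$. The *outbound leg* then runs to any exit and avoids the interiors of the other objects still present.

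Travel between exits along $\partial\mathcal W$ counts as part of an inbound leg. A *plan* consists of one trip for each object, and its cost is its total length. A removal sequence is *optimal* if it is the order of a minimum-cost plan.

In a room with one exit, the *solo cost* $c_i$ is the length of a shortest trip for $o_i$ when no other object is present. Every plan costs at least $\sum_i c_i$.

## 3 Structural Analysis

In this section, distances and shortest paths refer to the empty room. We write $d$ for the shortest-path distance and $|xy|$ for the Euclidean distance.

### 3.1 Simple Rooms Have a Depth Order

Consider a simple room with exit $s$. In a simple polygon, shortest paths are unique and every locally shortest path is shortest [10]. Let $\pi(x)$ be the shortest path from $s$ to $x$. For $i\ne j$, write $o_i\prec o_j$ if $\pi(x)$ meets $o_i$ for some $x\in o_j$.

**Lemma 1.** *In a simple room, the relation $\prec$ is acyclic.*

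*Proof.* Order $\partial\mathcal W\setminus\{s\}$ linearly along the boundary. For an interior point $x$, prolong the last segment of $\pi(x)$ until it hits the boundary at a point $b$. The result is locally shortest, so it equals $\pi(b)$. By uniqueness and convexity, a shortest path meets each object in a connected set. Hence $o_i\prec o_j$ exactly when some $\pi(b)$ meets first $o_i$ and later $o_j$.

Let $I_i$ be the nonempty compact set of boundary points $b$ for which $\pi(b)$ meets $o_i$. We claim that $I_i$ is an interval. Suppose that $b<b'<b''$, with $b,b''\in I_i$ and $b'\notin I_i$. Choose $x\in\pi(b)\cap o_i$ and $x''\in\pi(b'')\cap o_i$. The part of $\pi(b)$ from $x$ to $b$ avoids $\pi(b')$, because a common point $y$ would make $\pi(y)$, which contains $x$, a prefix of $\pi(b')$. The same holds for the part of $\pi(b'')$ from $x''$ to $b''$. Joining these parts by the segment $xx''\subseteq o_i$ gives a path from $b$ to $b''$ that avoids $\pi(b')$. This is impossible, since $s,b,b',b''$ occur in this cyclic order on the boundary of a topological disc.

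Next, consider $b\in I_i\cap I_j$. The path $\pi(b)$ meets $o_i$ first exactly when
$$d(s,x)+d(x,x')+d(x',b)=d(s,b)\quad\text{for some }x\in o_i,\ x'\in o_j .$$
This is a closed condition on $b$, and so is the condition with $i$ and $j$ exchanged. The two conditions partition the interval $I_i\cap I_j$, so one of them holds throughout. Thus $\prec$ has no cycle of length two, and it linearly orders any objects whose intervals share a point.

We finish with the usual argument for planar depth orders. In a shortest cycle, let $o_j$ be an object whose interval has the smallest right endpoint $b$, and let $o_i\prec o_j\prec o_l$ be its neighbors. Both $I_i$ and $I_l$ contain $b$. Hence $o_i\prec o_l$, which gives a shorter cycle. ∎

### 3.2 All Other Rooms Have a Tie

Let $D(x)=\min_{s\in E}d(s,x)$, and call the exits and the vertices of $\mathcal W$ *anchors*. An anchor $z\ne x$ is a *predecessor* of $x$ if the segment $zx$ lies in $\mathcal W$ and $D(x)=D(z)+|zx|$. The unit vector $(x-z)/|zx|$ is then an *arrival direction* at $x$.

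Every point other than an exit has a predecessor. For each of the finitely many anchors $z$, the two defining conditions are closed in $x$. Therefore:

> (∗) If $y$ is sufficiently close to $x$, every predecessor of $y$ is either $x$ or a predecessor of $x$.

Points with several arrival directions are familiar from shortest path maps [12]. We need one in the interior, without any assumption of general position.

**Lemma 2.** *Every non-simple room has an interior point with algebraic coordinates and at least two arrival directions.*

*Proof.* Suppose that every point had a unique shortest path from $E$. By the Arzelà–Ascoli theorem, these paths would vary continuously and define a deformation retraction of $\mathcal W$ onto $E$. Since $\mathcal W$ is connected, the room would then be simple. So some point has two shortest paths from $E$. Following them backward until they separate gives a point $q$ with distinct arrival directions $v_1,v_2$.

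Suppose that $q\in\partial\mathcal W$. For small $\rho$, the disc of radius $\rho$ about $q$ meets $\mathcal W$ in a sector of angle less than $2\pi$. Let $A$ be the part of its arc between $y_1=q-\rho v_1$ and $y_2=q-\rho v_2$. We have $D(y_i)=D(q)-\rho$. Every $y\in A$ is joined to $y_1$ or $y_2$ by a chord inside the sector of length less than $2\rho$. Thus $D(y)<D(q)+\rho$, and $q$ is not a predecessor of $y$.

For each arrival direction $v$ at $q$, let $F_v$ be the set of points of $A$ with a predecessor on the ray from $q$ in direction $-v$. These sets are closed, and they cover $A$ by (∗). A predecessor $z$ of $y_i$ satisfies $|zy_i|+\rho=|zq|$, so $y_i$ belongs only to $F_{v_i}$. Since $A$ is connected, two of the sets share a point $y\ne y_1,y_2$. This point is interior, and for small $\rho$ its two predecessors give distinct arrival directions.

Finally, the interior points with two arrival directions form a semialgebraic set defined over the real algebraic numbers. Being nonempty, this set contains an algebraic point. ∎

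Near such a point, shortest paths look like two families of parallel rays. The next lemma is all that the hardness proof needs to know about the room.

**Lemma 3.** *For every non-simple room there are exits $s_+,s_-$, possibly equal, and unit vectors $v_\pm=(\kappa,\mp\sigma)$, with $0\le\kappa<1$ and $\sigma>0$, having the following property. Fix $K>0$. For every sufficiently small $\lambda>0$ there are a number $D_0$ and a Cartesian frame with unit length $\lambda$, in which the disc $\Delta$ of radius $K$ about the origin is interior to $\mathcal W$. Define the price of a path from an exit, of true length $\ell$, as $(\ell-D_0)/\lambda$. Then, for every $q=(x,y)\in\Delta$:*

*(i) Every path from an exit to $q$ has price at least*
$$\Phi(q):=\min\{\langle v_+,q\rangle,\langle v_-,q\rangle\}=\kappa x-\sigma|y|.$$

*(ii) For each sign, some path from $s_\pm$ to $q$ has price $\langle v_\pm,q\rangle+O(\lambda)$. It meets $\Delta$ only in its last segment, whose direction is within $O(\lambda)$ of $v_\pm$.*

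*Proof.* Take $p$ from Lemma 2, and let $V$ be its set of arrival directions. Choose $\rho$ so that the closed disc of radius $\rho$ about $p$ is interior to $\mathcal W$ and (∗) applies in it. A point $u$ of this disc has a predecessor $z$, which gives some direction $v\in V$ at $p$. Hence
$$D(u)=D(z)+|zu|\ge D(z)+\langle v,u-z\rangle=D(p)+\langle v,u-p\rangle .$$

Let $v_+v_-$ be an edge of the convex hull of $V$. No three points of $V$ are collinear, so this edge has a unit normal $\nu$ with $\langle v_+,\nu\rangle=\langle v_-,\nu\rangle<\langle v,\nu\rangle$ for all other $v\in V$. Choose an integer $C$ so large that, whenever $|q|\le K$, the minimum of $\langle v,C\nu+q\rangle$ over $V$ is attained at $v_+$ or $v_-$. Place the origin at $p+\lambda C\nu$. Take the $x$-axis parallel to $\nu$, and orient the axes so that $v_\pm$ have the stated form. With $D_0=D(p)+\lambda C\langle v_+,\nu\rangle$, the displayed inequality gives (i).

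For (ii), take a shortest path from $E$ that arrives at $p$ in direction $v_\pm$, and let $s_\pm$ be its exit. Follow it as far as $p-\rho v_\pm$. This part has length $D(p)-\rho$. It avoids the open disc of radius $\rho$, since otherwise the path to $p$ could be shortened. Now go straight to the target. The last segment has length
$$|\rho v_\pm+\lambda(C\nu+q)|=\rho+\lambda\langle v_\pm,C\nu+q\rangle+O(\lambda^2),$$
which proves (ii). ∎

## 4 Hardness in Every Non-Simple Room

Fix a non-simple room. Constants in this section may depend on it.

We reduce from Vertex Cover. Two long objects, the *rails*, enclose a stack of planks that encodes the graph. The upper rail forces a slight detour, the *toll*, on every trip to the stack. It can be removed cheaply only after the lower rail, which must in turn wait for all planks that encode edges. Each edge plank must wait for one of its two vertex planks. The vertices that pay the toll therefore form a vertex cover. As in [1], we enforce precedence by letting one object cover the handle of another.

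### 4.1 Coordinates and Planks

Let $H$ be a graph with vertices $1,\dots,k$ and edges numbered $1,\dots,m$. The instance will have $n=k+2m+2$ objects, and we may assume that $n$ is large. Set
$$a=n^{-7},\qquad \delta=n^{-12},\qquad \varepsilon=n^{-16},\qquad \mu=n^{-21},\qquad \lambda=n^{-28}.$$
Let $L=20/(1-\kappa)$, and note that $L\ge20/\sigma$. Apply Lemma 3 with $K=2L$. From now on, lengths are measured in its frame.

Besides the coordinates $(x,y)$, we use the rotated coordinates
$$\xi=\sigma x+\kappa y,\qquad \zeta=\kappa x-\sigma y .$$
We call $\xi$ the *lateral position* and $\zeta=\langle v_+,\cdot\rangle$ the *depth*. Thus $y=\kappa\xi-\sigma\zeta$, and $\Phi=\zeta$ wherever $y\ge0$.

We describe each object as a *plank*: a segment with one marked point, its *handle*, on a specified side. Distinct planks will be at least $\mu$ apart. The actual object is a rectangle that contains the segment in its interior and lies within distance $\lambda$ of it. Its only grasp point lies on the specified long side, within $2\lambda$ of the handle.

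All constants involved are fixed algebraic numbers. The rectangles and grasp points can therefore be computed in polynomial time, with rational room coordinates of $O(\log n)$ bits. A leg cannot touch the segment of any object that it must avoid.

### 4.2 The Toll Gadget

The *lower rail* is $[-L,L]\times\{0\}$. Its handle $g_{\rm low}$ is on its upper side, at $\xi=-1/4$.

Let $t$ be the point with $\xi=0$ and $y=2$, so that $\zeta(t)=-2/\sigma$. The *upper rail* runs from $t$ to $(L,2)$. Its handle $g_{\rm up}=(L/2,2)$ is on its lower side.

Put $\zeta_0=-1/\sigma$, and let $q_0$ be the point with $(\xi,\zeta)=(a,\zeta_0)$. The *core* is the disc of radius $20n^{-9}$ about $q_0$. It lies at height $y=1+o(1)$, just inside the shadow that the upper rail casts in direction $v_+$. Define the toll as
$$\tau=\zeta(t)+|tq_0|-\zeta_0=\sqrt{\sigma^{-2}+a^2}-\sigma^{-1}=\Theta(n^{-14}).$$
The parameters satisfy
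$$n\varepsilon=o(\tau),\qquad n\tau=o(\delta). \tag{1}$$
On the core, the gradient of $q\mapsto|tq|-\zeta(q)$ has norm $O(a)$. Consequently,
$$\zeta(t)+|tq|=\zeta(q)+\tau+O(\varepsilon)\qquad\text{for all }q\text{ in the core}. \tag{2}$$

### 4.3 The Vertex and Edge Gadgets

All remaining planks have constant depth, and together they form the *stack*. The *front* of such a plank is its side of smaller depth. Put
$$\xi_i=a+4\delta(2k^2i+i^2),\qquad i=1,\dots,k.$$
For an edge $e$ with endpoints $i<j$, put $\bar\xi_e=(\xi_i+\xi_j)/2$ and $\ell_e=(\xi_j-\xi_i)/2\ge2\delta$.

| Object | Lateral extent | Depth | Handle |
|---|---|---|---|
| vertex plank $P_i$ | $[\xi_i-\delta,\ \xi_i+\delta]$ | $\zeta_0$ | front, at $\xi_i$ |
| edge plank $Q_e$ | $[\xi_i,\ \xi_j]$ | $\zeta_0+(2e-1)\mu$ | back, at $\bar\xi_e$ |
| relay $R_e$ | $[-1/2,\ 1/2]$ | $\zeta_0+2e\mu$ | front, at $\bar\xi_e$ |

```
(a)              t ____________________________  upper rail
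                   \                   ^
            ======== stack ========
        ______v________________________________  lower rail

(b)      v       v                   v
       -----   -----               -----    P_i, P_l, P_j
         -----------------------------      Q_e
                       ^
                       v
    ---------------------------------------  R_e
```

*Fig. 1. (a) The construction for $\sigma=1$. (b) The stack for one edge with endpoints $i,j$. Arrows mark handles. Neither part is to scale.*

No midpoint lies behind a vertex plank. More precisely,
$$|\bar\xi_e-\xi_l|\ge2\delta\qquad\text{for every edge }e\text{ and vertex }l. \tag{3}$$
Indeed, the difference is $2\delta$ times the integer $2k^2(i+j-2l)+(i^2+j^2-2l^2)$. The second bracket has absolute value less than $2k^2$. The integer can therefore vanish only if both brackets vanish, which forces $i=j$.

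The vertex and edge planks lie in the core. So does the disc of radius $\ell_e$ about the handle of $Q_e$. The relays lie at heights between $1/2-o(1)$ and $3/2$, so they do not meet the rails. The whole construction lies in $\Delta$. The robot starts at $s_+$.

### 4.4 Reducing Vertex Cover to Optimal Clutter Removal

Read every outbound leg backward, so that all $2n$ legs start at exits. The *price of a plan* is the sum of the prices of its legs. Its true cost is $2nD_0$ plus $\lambda$ times its price, so it suffices to minimize price.

By Lemma 3(i), a path from an exit that passes through $q\in\Delta$ and ends at $g$ has price at least
$$\Phi(q)+|qg|. \tag{4}$$
Suppose in addition that $g\in\Delta$, that $y(q)\ge0$, and that $|\xi(q)-\xi(g)|\ge1/5$. Then (4) is at least
$$\zeta(g)+\frac{(\xi(q)-\xi(g))^2}{2|qg|}\ \ge\ \zeta(g)+\frac1{200L}. \tag{5}$$
We obtain lower bounds by enclosing the target in a region and applying (4) or (5) where the path enters it.

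**Lemma 4.** *A path from an exit to a point $g$ of the core that avoids both rails has price at least $\zeta(g)+\tau-O(\varepsilon)$.*

*Proof.* The core lies inside the parallelogram $0\le\xi\le1$, $0\le y\le2$, whose horizontal sides lie on the rails. If the path enters through the side $\xi=1$, then (5) applies. If it enters at a point $q$ of the side $\xi=0$, then $\zeta(q)=\zeta(t)+|tq|$. Its price is thus at least $\zeta(t)+|tq|+|qg|\ge\zeta(t)+|tg|$, and (2) applies. ∎

Assign each object a *baseline* as follows, and let $B$ be the sum of all baselines.

| Object | Baseline |
|---|---|
| $P_i$ or $R_e$ | $2\zeta_0$ |
| $Q_e$ | $2\zeta_0+\ell_e$ |
| lower rail | $2\zeta(g_{\rm low})$ |
| upper rail | $\langle v_-,g_{\rm up}\rangle+\zeta(g_{\rm up})$ |

Call a plan *orderly* if it obeys the following rules.

- **R1.** Each $Q_e$ is removed before $R_e$.
- **R2.** Every relay is removed before the lower rail.
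- **R3.** The lower rail is removed before the upper rail.
- **R4.** For each edge $e$ with endpoints $i,j$, at least one of $P_i,P_j$ is removed before $Q_e$.

**Lemma 5.** *A plan that is not orderly has price at least $B+\delta-O(n\varepsilon)$. In an orderly plan, the set $S$ of vertices whose planks precede the lower rail is a vertex cover, and the price is at least $B+2\tau(2m+|S|)-O(n\varepsilon)$.*

*Proof.* We first show that every trip has price at least its baseline minus $O(\lambda)$. By Lemma 3(i), a leg to a handle $g$ has price at least $\zeta(g)-O(\lambda)$. This suffices except for two kinds of inbound legs.

*Edge planks.* The grasp point of $Q_e$ lies inside the half-disc of radius $\ell_e$ behind $Q_e$, whose diameter is $Q_e$ itself. The inbound leg must enter through the arc, at depth at least $\zeta_0$. By (4), its price is at least $\zeta_0+\ell_e-O(\lambda)$.

*The upper rail.* Its grasp point lies inside the box $[L/4,3L/4]\times[0,2]$, whose top is closed by the rail. On the bottom of the box, $\Phi=\langle v_-,\cdot\rangle$. A leg entering there has price at least $\langle v_-,g_{\rm up}\rangle-O(\lambda)$. A leg entering through a vertical side has price at least
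$$\frac{\kappa L}4-2\sigma+\frac L4-O(\lambda)\ \ge\ \langle v_-,g_{\rm up}\rangle+1-O(\lambda), \tag{6}$$
because $\langle v_-,g_{\rm up}\rangle=\kappa L/2+2\sigma$ and $(1-\kappa)L/4=5$.

Next, we show that breaking a rule raises one of these bounds by at least $\delta$.

*R1 fails.* The grasp point of $R_e$ lies in the *slit* between $Q_e$ and $R_e$, that is, the rectangle between them with $\xi_i\le\xi\le\xi_j$. The inbound leg must enter through an end of the slit. Its price is at least $\zeta_0+\ell_e-O(\lambda)$, and $\ell_e\ge2\delta$.

*R2 fails.* The grasp point of the lower rail lies inside the quadrilateral bounded by that rail, a remaining relay, and the lines $\xi=-1/2$ and $\xi=0$. The inbound leg must enter through one of these two lines, so (5) applies.

*R3 fails.* The lower rail closes the bottom of the box, so (6) applies.

*R4 fails while R1 holds.* Then $P_i$, $P_j$ and $R_e$ are all present when $Q_e$ is removed. The inbound leg enters the slit at a point $q_1$ on one of its ends, say the end $\xi=\xi_i$. This point lies inside the rectangle between $P_i$ and $R_e$ with $|\xi-\xi_i|\le\delta$. The leg must have entered that rectangle earlier, at a point $q_2$ with $|\xi(q_2)-\xi_i|=\delta$. Its price is therefore at least
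$$\zeta(q_2)+|q_2q_1|+\ell_e-O(\lambda)\ \ge\ \zeta_0+\delta+\ell_e-O(\lambda).$$

This proves the first assertion. Now let the plan be orderly. By R4, R1 and R2, the set $S$ is a vertex cover. By R1–R3, both rails are present during the trips for the $m$ edge planks, the $m$ relays, and the planks of $S$. Lemma 4 adds $\tau-O(\varepsilon)$ to the bound for each leg of these trips. For the inbound leg of $Q_e$, apply it to the part of the leg that ends on the arc of the half-disc. Summing over all legs proves the second assertion. ∎

**Lemma 6.** *For every vertex cover $S$, some plan has price at most $B+2\tau(2m+|S|)+O(n\varepsilon)$.*

*Proof.* First remove the planks of $S$, and then $Q_1,R_1,\dots,Q_m,R_m$. All legs in this phase use the exit $s_+$ and begin in the same way:

1. Follow Lemma 3(ii) to $t+(-2\lambda,2\lambda)$, in $(x,y)$ coordinates. Within $\Delta$, this path stays above all objects.
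2. Move down to $t+(-2\lambda,-2\lambda)$, passing the end of the upper rail.
3. Go straight to a point of the core at depth $\zeta_0-\mu$ and at the required lateral position. This segment stays between the rails and in front of the stack.

By (2), the price so far is $\zeta_0+\tau+O(\varepsilon)$.

For the inbound leg of $Q_e$, choose an endpoint $i\in S$ of $e$. Advance in direction $v_+$, passing at distance $2\lambda$ outside the end $\xi=\xi_i$ of the plank, and follow the slit to the grasp point. The way is free, because $P_i$ and all earlier edge planks and relays are gone. This adds $\ell_e+O(n\mu)$ to the price.

Every other leg in this phase advances in direction $v_+$ directly to its grasp point, which adds $O(n\mu)$. For a vertex plank, nothing is in the way. For both legs of $R_e$ and the outbound leg of $Q_e$, the remaining vertex planks are missed by (3). Thus each trip in this phase exceeds its baseline by $2\tau+O(\varepsilon)$.

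All later legs are paths from Lemma 3(ii).

- The lower rail is approached from $s_+$ and carried to $s_-$. Within $\Delta$, the inbound leg has $\xi=-1/4+O(\lambda)$, while the other remaining objects have $\xi\ge-\lambda$. The outbound leg has $y\le O(\lambda)$ there.
- The upper rail is approached from $s_-$ and carried to $s_+$. Within $\Delta$, the inbound leg has $x\ge L/2-3/\sigma\ge7$ wherever $y\ge0$, so it misses the core. The outbound leg has $y\ge2-O(\lambda)$ there.
- The remaining vertex planks are fetched from $s_+$ and returned to $s_+$. They lie side by side and do not obstruct one another.

Each of these inbound legs reaches the specified side of its rectangle from outside, at an angle bounded away from zero. Each of these trips has price equal to its baseline up to $O(\lambda)$. Finally, every trip begins at the exit where the previous one ended. ∎

Vertex Cover is NP-hard, and under ETH it cannot be solved in time $2^{o(k+m)}$ on graphs with $k$ vertices and $m$ edges [13].

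**Theorem 1.** *Fix any room with a static obstacle or at least two exits. Computing an optimal removal sequence for a point robot in this room, with the starting exit given in the input, is NP-hard. Under ETH, it cannot be done in time $2^{o(n)}$. Both statements hold for pairwise disjoint rectangles with one grasp point each and coordinates of $O(\log n)$ bits.*

*Proof.* Let $k^*$ be the size of a minimum vertex cover of $H$. Consider any plan whose price is within $\tau$ of the optimum. By Lemma 6 and (1), its price is at most $B+2\tau(2m+k^*)+\tau+o(\tau)$, which is $B+o(\delta)$. By Lemma 5, the plan is orderly, and its vertex cover $S$ satisfies
$$2\tau|S|\le2\tau k^*+\tau+o(\tau).$$
Hence $|S|=k^*$. A minimum vertex cover can thus be read off from an optimal sequence. The construction takes polynomial time and has $n=k+2m+2$ objects, so both statements follow. ∎

**Corollary 1.** *Unless P = NP, the problem in Theorem 1 has no fully polynomial-time approximation scheme.*

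*Proof.* The optimal true cost of the constructed instance is $O(n)$. The preceding proof tolerates an additive error of $\lambda\tau=\Theta(n^{-42})$ in true cost. ∎

**Remark.** The rectangles are very thin, with aspect ratios polynomial in $n$, and the gap is inverse polynomial. The construction does not exclude approximation within any fixed factor greater than one.

## 5 Algorithms for Rooms with One Exit

The greedy rule of [1], which always makes the cheapest available trip, can fail badly even in a simple room. Take $\mathcal W=[-4,4]\times[0,1]$, with the exit at the origin. For small $\eta$, place the rectangle $[-1,3]\times[\eta,2\eta]$, graspable only at $(3,\eta)$. Place $n-1$ tiny squares, graspable anywhere, in $[-\eta,\eta]\times[3\eta,4\eta]$.

The rectangle costs about $6$. While it is present, the cheapest square costs about $4$. The greedy rule therefore pays about $4n+2$, whereas removing the rectangle first costs about $6$ in total.

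### 5.1 Simple Rooms: An Exact Algorithm

**Theorem 2.** *For a point robot and pairwise disjoint convex objects in a simple room, every linear extension of $\prec$ removes each object at its solo cost. It is therefore optimal for every choice of grasp sets. Such a sequence can be computed in polynomial time, and in $O(N\log N)$ arithmetic operations when the room is fixed.*

*Proof.* A linear extension exists by Lemma 1. When it is the turn of $o_i$, every path $\pi(x)$ with $x\in o_i$ avoids all other remaining objects.

Take a shortest solo trip for $o_i$, with grasp point $g$ and inbound leg $\alpha$. Its outbound leg is the reverse of $\pi(g)$, which is unobstructed. Let $x$ be the first point of $\alpha$ on $o_i$. Before $x$, the path $\alpha$ is locally shortest in the empty room. Its part up to $x$ is therefore $\pi(x)$, which is also unobstructed.

The rest of $\alpha$ avoids the interior of $o_i$. Nearest-point projection onto a convex set does not increase lengths, and it maps this part of $\alpha$ to a path from $x$ to $g$ on $\partial o_i$. That path lies in $\mathcal W$ and avoids all other objects. Hence $o_i$ can be removed at cost $c_i$.

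To compute the sequence, use the shortest path map of $s$ [11]. It divides $\mathcal W$ into linearly many triangles $T$, each with an apex $z_T$, such that $\pi(x)$ is $\pi(z_T)$ followed by the segment $z_Tx$ for all $x\in T$.

In each triangle, replace every nonempty $o_i\cap T$ by a segment joining its two angular extremes as seen from $z_T$. Sweep a ray about $z_T$ across $T$. Maintain the ordered list of objects met by $\pi(z_T)$ and then by the ray within $T$, and record all pairs that become consecutive. Each object enters and leaves the list at most once, so $O(n)$ pairs are recorded per triangle.

Every recorded pair belongs to $\prec$, and their transitive closure contains $\prec$. A topological sort thus gives a linear extension. The procedure takes polynomial time, and it uses $O(N+n\log n)$ operations for a fixed room. ∎

The theorem also shows how to repair the greedy rule.

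**Corollary 2.** *In the setting of Theorem 2, it is optimal always to remove an object that minimizes its current trip cost minus its solo cost.*

*Proof.* The difference is never negative. By Theorem 2, applied to the remaining objects, it is zero for at least one of them. ∎

### 5.2 Static Obstacles: A 3-Approximation

Let the room have one exit $s$, and let $r_i=\min_{x\in o_i}d(s,x)$. The *nearest-first* sequence removes the objects in nondecreasing order of $r_i$, ignoring their grasp sets. In its analysis, the robot walks to an object and then follows the boundary, as in the Bug algorithms [14].

**Theorem 3.** *For a point robot and pairwise disjoint convex objects in any room with one exit, the nearest-first sequence removes each $o_i$ at cost at most $3c_i$. Its total cost is at most three times the optimum.*

*Proof.* Let $\gamma$ be a path of length $r_i$ from $s$ to a point $x\in\partial o_i$. Every point of $\gamma$ other than $x$ is at distance less than $r_i$ from $s$. Thus $\gamma$ is unobstructed when it is the turn of $o_i$.

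Let $\alpha$ and $\beta$ be the inbound and outbound legs of a shortest solo trip, with grasp point $g$. Their lengths $|\alpha|$ and $|\beta|$ are both at least $r_i$.

The reverse of $\gamma$, followed by $\alpha$, joins $x$ to $g$ and avoids the interior of $o_i$. Projecting it onto $o_i$ gives a path on $\partial o_i$ of length at most $r_i+|\alpha|$. The robot can therefore reach $g$ after traveling at most $2r_i+|\alpha|$.

After lifting the object, the robot follows the segment $gx\subseteq o_i$, whose length is at most $|\beta|+r_i$, and returns along $\gamma$. The whole trip has length at most
$$|\alpha|+|\beta|+4r_i\le3(|\alpha|+|\beta|)=3c_i. \qquad ∎$$

## 6 Conclusion and Discussion

For a point robot and disjoint convex objects, Theorems 1 and 2 classify every polygonal room. In a simple room, shortest paths induce an acyclic order, and following it removes all interference between objects. Every other room contains a point that shortest paths reach from two directions. A small neighborhood of that point can hold a cyclic dependency rich enough to encode Vertex Cover with linearly many rectangles.

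Three questions remain open. First, we do not know whether a polynomial-time algorithm can beat the factor three for one exit, or whether an approximation scheme exists. Second, with several exits the robot must also pay for changing doors, and we know no approximation ratio that is an absolute constant. Third, our reduction uses very thin planks, so the complexity for objects of bounded aspect ratio in non-simple rooms is unsettled.
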